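# Non-Oblivious Local Search on Several Assignments: Local Optima Match the Basic LP, Annealing Reaches the Basic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search for MAX-SAT can be strengthened in two ways: by climbing a "non-oblivious" potential in place of the objective, and by accepting moves that lose ground. We compare the two for every maximum constraint satisfaction problem with finitely many constraint types. Our searches keep a constant number of assignments, flip one entry at a time, and are guided by a weighted sum of one fixed table per constraint. In the first part of the paper, we show that the supremum of the ratios such potentials guarantee at local optima is exactly the integrality gap of the basic linear program (LP). Neighborhoods of $o(n)$ flips do not help. In the second part, we show that with a suitable potential, simulated annealing comes within any $\epsilon$ of the gap of the basic semidefinite program (SDP), in expectation, from any initial state, in $O(n^2)$ steps. This holds when no variable carries more than $O(1/n)$ of the weight, and cloning variables brings every instance to that form. Under the Unique Games Conjecture the ratio is optimal. Thus annealing raises the ratio from $3/4$ to $0.940$ for MAX-2-SAT, from $3/4$ to nearly $7/8$ for MAX-3-SAT with clauses of length at most three, and from $1/2$ to $0.878$ for MAX-CUT. From a random start, $\Omega(n\log n)$ annealing steps are needed to pass the LP gap.

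## 1 Introduction

Pankratov and Borodin [21] compared several simple local search methods for MAX-SAT. On random 3-CNF formulas, the non-oblivious potential of Khanna et al. [14] improved on plain hill climbing. Methods that leave local optima did better, and a hybrid of the two ideas improved on tabu search alone. The stochastic methods did best, at the price of many more flips. The worst-case theory in [21] does not reflect this order. For exact MAX-2-SAT it gives $3/4$ for both non-oblivious search and tabu search, which is what a random assignment achieves, whereas semidefinite programming gives $0.940$.

This leaves two questions. Could a better potential close the gap, so that escaping local optima is unnecessary? If not, can a potential and an escape mechanism close it together? To allow as many potentials as possible, we let the search keep several assignments, and we let the contribution of a constraint be an arbitrary function of its variables in all of them.

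In the first part of the paper, we answer the first question in the negative, with an exact bound. For every MAX-CSP, suitable potentials bring all local optima arbitrarily close to the integrality gap of the basic LP (Theorem 1). No potential does better, whatever the number of assignments, even if a small constant fraction of the variables may change in one move (Theorem 2).

In the second part, we answer the second question in the affirmative. On balanced instances, where each variable carries $O(1/n)$ of the weight, simulated annealing with a suitable potential comes arbitrarily close to the gap of the basic SDP in $O(n^2)$ steps (Theorem 3). Other instances are balanced beforehand by cloning variables. The algorithm solves no relaxation in advance and has no separate rounding phase. We also show that it cannot get by with $o(n\log n)$ steps (Theorem 4).

These results concern the power of a method. Our tables have constant size, but the constants are enormous, and we make no claim about annealing on the plain count of satisfied clauses.

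## 2 Local Search Algorithms for MAX-CSP

Fix a domain $[q]$ with $q\ge2$, and a finite set $\Gamma$ of payoff functions $P:[q]^k\to[0,1]$. No payoff is identically zero, and the arities satisfy $1\le k\le K$. An instance $I$ has $n$ variables and a list of constraints. Constraint $C$ applies a payoff $P_C$ to a tuple of distinct variables and has weight $w_C>0$, where $\sum_C w_C=1$. An assignment $y$ has value $\mathrm{val}(y)=\sum_C w_CP_C(y_C)$, and $\mathrm{opt}(I)$ is the largest value.

Let $\mathcal P$ be the set of distributions on $[q]$. We extend the payoffs and $\mathrm{val}$ multilinearly to tuples of distributions, so $\mathrm{val}(p)$ is the expected value under independent choices. The *degree* of variable $i$ is $d_i=\sum_{C\ni i}w_C$, and $\sum_i d_i\le K$. An instance is *$B$-balanced* if $d_i\le B/n$ for all $i$.

### 2.1 Non-Oblivious Local Search

A *state* of width $R$ is an array $x\in[q]^{R\times n}$. Each row is an assignment, and $\mathrm{val}(x)$ is the value of the best row. Column $x_i$ belongs to variable $i$. A *potential* consists of one table $\varphi_P:([q]^R)^k\to\mathbb R$ for each $P\in\Gamma$. The tables do not depend on the instance, and they define
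$$\Phi(x)=\sum_C w_C\,\varphi_{P_C}(x_C).$$
A *flip* changes one entry. The search makes flips that increase $\Phi$ until there are none, and returns the best row. Oblivious search is the case $R=1$, $\varphi_P=P$. The MAX-$k$-SAT potentials of [14] also have $R=1$.

Let $\delta_i(x)$ be the largest increase of $\Phi$ available by at most one flip in column $i$. Let $\Delta_i(x)$ be the largest increase available by changing that column arbitrarily. Then $0\le\delta_i\le\Delta_i$.

### 2.2 Simulated Annealing

A *swap* $\sigma$ is an entry together with an unordered pair of values. The state $\sigma x$ exchanges the two values in that entry, and equals $x$ if the entry holds neither. For $q=2$, a swap is a flip. At step $t$, simulated annealing (SA) picks a swap uniformly at random and moves to $\sigma x$ with probability
$$\frac1{1+\exp(-(\Phi(\sigma x)-\Phi(x))/T_t)}.$$
The temperatures $T_t>0$ are non-increasing and fixed in advance. SA returns the best row it has seen. This is the acceptance rule used in [21], with entries visited in random order.

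### 2.3 Cloning

To *clone* an instance, replace each variable $i$ by $c_i$ clones. Replace each constraint by one copy for every choice of clones, and divide its weight equally among the copies. An assignment to the clones has value $\mathrm{val}(p)$, where $p_i$ is the empirical distribution on the clones of $i$. Hence opt is unchanged, and choosing a random clone of each variable recovers the value in expectation.

Taking $c_i=\max(1,\lceil nd_i/K\rceil)$ gives a $2K$-balanced instance with at most $2n$ variables. It need not be written out, since the effect of a flip can be computed from the histogram of columns of each original variable.

## 3 Background

For a distribution $\mu$ on $[q]^k$, let $M_1(\mu)$ be its tuple of marginals. Let $M(\mu)$ be the $kq\times kq$ matrix with entries $\Pr_\mu[y_j=a,\ y_l=b]$. Both basic relaxations maximize $\sum_C w_C\,\mathbb E_{\mu_C}P_C$ over distributions $\mu_C$.

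- The *basic LP* requires $M_1(\mu_C)=p_C$ for all $C$, for some $p\in\mathcal P^n$.
- The *basic SDP* requires $M(\mu_C)=X_C$ for all $C$, for some matrix $X\succeq0$ indexed by pairs $(i,a)$. Here $X_C$ is the principal submatrix on the variables of $C$.

Their values satisfy $\mathrm{opt}\le\mathrm{sdp}\le\mathrm{lp}$, and cloning decreases neither. The integrality gaps are $\alpha_{\rm LP}=\inf\mathrm{opt}/\mathrm{lp}$ and $\alpha_{\rm SDP}=\inf\mathrm{opt}/\mathrm{sdp}$.

For either relaxation rel, with gap $\alpha$, the *gap curve* is
$$S(c)=\inf\{\mathrm{opt}(J):\mathrm{rel}(J)\ge c\},$$
with $\inf\emptyset=\infty$. It is non-decreasing, and $S(c)\ge\alpha c$. Taking weighted disjoint unions shows that it is convex. A random assignment shows that opt is at least a positive constant depending on $\Gamma$, so additive and relative errors are interchangeable.

| Problem | $\alpha_{\rm LP}$ | $\alpha_{\rm SDP}$ |
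|---|---|---|
| MAX-2-SAT | $3/4$ [10] | $>0.940$ [15, 5] |
| MAX-3-SAT (length at most 3) | $3/4$ [10] | $7/8$ [13] |
| MAX-CUT | $1/2$ | $>0.878$ [11] |

Assuming the Unique Games Conjecture, it is NP-hard to improve on $\alpha_{\rm SDP}$ by a constant [22]. The assumption is unnecessary for MAX-3-SAT [12] and, by a recent preprint [20], for MAX-CUT. The ratio $\alpha_{\rm SDP}-\epsilon$ is achieved by solving and rounding the SDP [23], even in nearly linear time [24]. Our contribution is that annealing achieves it and that local optimality cannot guarantee more than $\alpha_{\rm LP}$.

Non-oblivious search is due to Khanna et al. [14] and Alimonti [1]. For exact MAX-$k$-SAT it has ratio $1-2^{-k}$. Khanna et al. also showed that $o(n)$-flip neighborhoods do not help oblivious search for MAX-2-SAT. Filmus and Ward [9] designed an optimal potential for submodular maximization. Tabu search was analyzed in [18, 21]. Our lower bounds use covers, as in Angluin [2], and sparse LP gap instances, as in Yoshida's characterization of constant-time algorithms [25].

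Few worst-case ratios are known for polynomial-time annealing; see [8] for a survey and for lower bounds. Annealing on coupled copies was proposed as a heuristic in [4]. Liu et al. [17], following [3], showed that reversible chains quickly become *locally stationary*. They deduced, for example, a cut of relative size $1/2+\Omega(1/\sqrt d)$ in triangle-free graphs of degree at most $d$. Our Lemma 6 is a version of their principle. The main addition is Lemma 8, which extracts a second-order condition from it.

The closest work on the SDP side concerns the low-rank formulation of Burer and Monteiro [6]. Mei et al. [19] proved that approximately concave points of the rank-$r$ MAX-CUT problem are within $O(1/r)$ of the SDP value, and found them using eigenvector computations. Li and Erdogdu [16] analyzed a continuous Langevin algorithm for that formulation at very low temperature. Lemma 5 carries the idea of [19] to general constraints. Lemma 1 and Lemma 4(c) adapt the folding and robustness arguments of Raghavendra and Steurer [23].

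## 4 Worst-Case Analysis of Non-Oblivious Local Search

### 4.1 Rounding by Local Search

This subsection applies to either relaxation. In both of our potentials, some rows encode a *position* $u_i$ for each variable, in a compact convex set $\Omega$. Given smooth functions $F_P:\Omega^k\to\mathbb R$, put $F(u)=\sum_Cw_CF_{P_C}(u_C)$. We call $F$ *$\epsilon$-sound* if
$$\mathrm{opt}(J)\ge S(F(u)-\epsilon)-\epsilon$$
for every instance $J$ and all positions $u$ of its variables.

**Lemma 1.** *If $F$ is $\epsilon$-sound, there is a finite set $H$ of smooth maps $h:\Omega\to\mathcal P$ such that, for every instance and every $u$,*
$$\max_{h\in H}\mathrm{val}\big(h(u_1),\dots,h(u_n)\big)\ge S(F(u)-2\epsilon)-2\epsilon.$$

*Proof.* Choose $\rho$ so that moving each argument by at most $\rho$ changes each $F_P$ by at most $\epsilon$. Take a smooth partition of unity $(\chi_c)_{c\in\mathcal N}$ on $\Omega$, where $\mathcal N\subset\Omega$ is finite and $\chi_c$ vanishes outside distance $\rho$ of $c$. Let $N\ge K^2/\epsilon$, where we may assume $\epsilon\le1$. For each $y:\mathcal N\times[N]\to[q]$, put into $H$ the map $h_y$ that sends $v$ to the law of $y(c,t)$. Here $c$ has probability $\chi_c(v)$ and $t$ is uniform.

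Given $u$, define an instance $J$ on the variables $\mathcal N\times[N]$ by the following distribution on constraints. Draw $C=(i_1,\dots,i_k)$ by weight. Draw each $c_j$ independently from $\chi(u_{i_j})$, and draw distinct $t_1,\dots,t_k$ uniformly. Apply $P_C$ to the variables $(c_j,t_j)$.

Placing $(c,t)$ at position $c$ gives $J$ an $F$-value of at least $F(u)-\epsilon$. So some assignment $y$ has value at least $S(F(u)-2\epsilon)-\epsilon$ in $J$. The value $\mathrm{val}(h_y(u))$ is the same expectation with independent $t_j$, and differs from it by at most $K^2/N\le\epsilon$. ∎

The next lemma lets flips carry out the independent rounding. Identify each value with its point mass. For $p\in\mathcal P^k$ and $z\in[q]^k$, define
$$g_P(p,z)=\int_0^1\big[P(p+\rho(z-p))-P(p)\big]\frac{d\rho}\rho .$$
This is a polynomial in $p$. For a 2-clause and uniform $p$ it is, up to an affine change, the potential of [14]. Put $g(p,z)=\sum_Cw_Cg_{P_C}(p_C,z_C)$.

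**Lemma 2.** *For $p\in\mathcal P^n$ and $z\in[q]^n$,*
$$\sum_i\sum_ap_i(a)\big[g(p,z^{i\leftarrow a})-g(p,z)\big]=\mathrm{val}(p)-\mathrm{val}(z).$$

*Proof.* It suffices to treat one constraint. Put $y=p+\rho(z-p)$. By multilinearity, averaging $z_i$ over $p_i$ replaces $y_i$ by $p_i$. This changes $P(y)$ by $-\rho\langle\nabla_iP(y),z_i-p_i\rangle$. The sum over $i$ is $-\rho\frac{d}{d\rho}P(y)$, and its integral against $d\rho/\rho$ is $P(p)-P(z)$. ∎

Both potentials have one *output row* $z^h$ for each $h\in H$, and have the form
$$\Phi=\Psi+\gamma\sum_{h\in H}g(h(u),z^h).\tag{1}$$
Here $\gamma>0$, and neither $\Psi$ nor $u$ depends on the output rows. Lemma 2 gives $\gamma[\mathrm{val}(h(u))-\mathrm{val}(z^h)]\le\sum_i\delta_i(x)$ for each $h$. With Lemma 1, every state therefore satisfies
$$\mathrm{val}(x)\ge S(F(u)-2\epsilon)-2\epsilon-\gamma^{-1}\sum_i\delta_i(x).\tag{2}$$

We will twice *smooth* a concave Lipschitz function by convolving it with a smooth probability density of small support. The result is concave and uniformly as close as we wish. Each of its derivatives of positive order is bounded.

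### 4.2 Local Optima Attain the LP Gap

**Theorem 1.** *For every $\Gamma$ and $\epsilon>0$, there is a potential of constant width such that, on every instance, every local optimum $x$ has $\mathrm{val}(x)\ge(\alpha_{\rm LP}-\epsilon)\,\mathrm{lp}(I)$. From any state, always making the best flip reaches a state with this guarantee within $O(n)$ flips.*

*Proof.* Let $\Omega=\mathcal P$, and define on $\mathbb R^{kq}$
$$F^0_P(v)=\max_\mu\big[\mathbb E_\mu P-\|M_1(\mu)-v\|_1\big].$$
This function is Lipschitz. It is concave because the bracket is jointly concave in $\mu$ and $v$.

If $v\in\mathcal P^k$, coupling each coordinate separately turns $\mu$ into a distribution with marginals $v$, and loses at most $\|M_1(\mu)-v\|_1$ in payoff. Hence $F^0(u)\le\mathrm{lp}(I)$ for all $u\in\mathcal P^n$, with equality at an optimal LP solution $p^*$. Let $F_P$ be a smoothing within $\epsilon$ of $F_P^0$. Then $F$ is $\epsilon$-sound.

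Let $u_i$ be the empirical distribution of the first $N$ entries of column $i$. Use (1) with $\Psi=F(u)$. Choose $\gamma$ so that, in each table, the second term of (1) has partial derivatives in $u$ bounded by $\epsilon$. Choose $N$ so that the second derivatives of each $F_P$ are bounded by $\epsilon N$.

If $u_i(a)>0$, one flip moves mass $1/N$ from $a$ to any other value $b$. Therefore
$$(\partial_{i,b}-\partial_{i,a})F(u)\le N\delta_i(x)+O(\epsilon)d_i,$$
with a constant depending only on $\Gamma$. Multiply by $u_i(a)p_i^*(b)$ and sum over $i,a,b$. By concavity,
$$\mathrm{lp}(I)-\epsilon\le F(p^*)\le F(u)+\langle\nabla F(u),p^*-u\rangle\le F(u)+N\sum_i\delta_i(x)+O(\epsilon).$$
Put $\zeta=\epsilon\min(\gamma,1/N)$. If $\sum_i\delta_i(x)\le\zeta$, then (2) gives $\mathrm{val}(x)\ge\alpha_{\rm LP}\,\mathrm{lp}(I)-O(\epsilon)$. Otherwise the best flip gains more than $\zeta/n$. This can happen only $O(n)$ times, since $\Phi$ is bounded. Rescaling $\epsilon$ completes the proof. ∎

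### 4.3 No Potential Does Better

A *$Q$-fold cover* of an unweighted instance has variables $(i,t)$ with $t\in[Q]$. Each constraint on $(i_1,\dots,i_k)$ is replaced by $Q$ copies on
$$((i_1,\pi_1(t)),\dots,(i_k,\pi_k(t))),\qquad t\in[Q],$$
where the permutations $\pi_j$ may depend on the constraint.

**Lemma 3.** *For every $\epsilon>0$ there are constants $Q,\bar d,c_0>0$ such that, for all large $N$, some unweighted instance $J$ with $\Theta(N)$ variables and constraints has the following properties.*

1. *Every variable occurs in at most $\bar d$ constraints.*
2. *The variable–constraint incidence graph has no cycle shorter than $c_0\ln N$.*
3. *Some $Q$-fold cover $\hat J$ satisfies $\mathrm{opt}(J)\le(\alpha_{\rm LP}+\epsilon)\,\mathrm{opt}(\hat J)$.*

*Proof.* Let $\eta$ be small, and fix $I$ with $\mathrm{opt}(I)\le(\alpha_{\rm LP}+\eta)\mathrm{lp}(I)$. The LP polytope is rational, so there is an optimal solution $(p,\mu)$ with a common denominator $Q$.

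Clone each variable $N$ times, and draw $A_0N$ constraints independently by weight. For a large constant $A_0$, Hoeffding's inequality and a union bound over assignments show that the sample has optimum at most $\mathrm{opt}(I)+\eta$ with probability $1-o(1)$. With probability $1-o(1)$, the inherited LP solution has value at least $\mathrm{lp}(I)-\eta$.

Each variable has at most $A_0$ occurrences in expectation. So the expected fraction of constraints containing a variable with more than $\bar d$ occurrences is at most $KA_0/\bar d$. The expected number of cycles through $\ell$ constraints is at most $(A_0N)^\ell(K^2/N)^\ell=(K^2A_0)^\ell$. For large $\bar d$ and small $c_0$, we can therefore obtain the first two properties by deleting an $\eta$ fraction of the constraints. Both values change by $O(\eta)$. Call the result $J$.

Choose values $y(i,t)$, $t\in[Q]$, with frequencies $p_i$. For each constraint $C$, list $Q$ tuples with frequencies $\mu_C$. Since the marginals agree, we can choose $\pi_j$ so that $y(i_j,\pi_j(t))$ is the $j$th entry of the $t$th tuple. In this cover, $y$ has the value of the inherited LP solution, which is at least $\mathrm{lp}(I)-O(\eta)$. ∎

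**Theorem 2.** *For every $\Gamma$ and $\epsilon>0$, there are constants $c,B>0$ and arbitrarily large $B$-balanced instances with the following property. For every potential, of any width, there is a state $x$ with $\mathrm{val}(x)\le(\alpha_{\rm LP}+\epsilon)\,\mathrm{opt}$ whose potential cannot be increased by changing at most $cn$ columns.*

*Proof.* Fix one pair $J,\hat J$ from Lemma 3, large enough that no two constraints of $J$ share two variables. Our instance is $\hat J$ with every variable cloned $N'$ times, for arbitrary $N'$. It is $B$-balanced, where $B$ is the number of variables of $\hat J$.

Let $x^*$ be a global maximum of the potential on $J$. Let $x$ give the column $x_i^*$ to every clone of every $(i,t)$. Each row of $x$ has the same value as the corresponding row of $x^*$, so $\mathrm{val}(x)\le\mathrm{opt}(J)$, as required.

To prove local optimality, drop the common weight of the constraints of $J$ and write $\varphi_C$ for $\varphi_{P_C}$. Let $L_{C,i}(\ell)$ be the decrease in $\varphi_C$ when column $i$ of $x^*$ is replaced by $\ell$. Put $L_i(\ell)=\sum_{C\ni i}L_{C,i}(\ell)$, which is nonnegative by the choice of $x^*$. For columns $\ell=(\ell_i)_{i\in C}$, define
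$$\chi_C(\ell)=\varphi_C(\ell)-\varphi_C(x^*_C)+\sum_{i\in C}L_{C,i}(\ell_i).$$
Every other constraint meets $C$ in at most one variable. So installing all the columns $\ell_i$ in $J$ changes the potential by $\chi_C(\ell)-\sum_{i\in C}L_i(\ell_i)$, and this is at most zero. Also $\chi_C(\ell)=0$ if at most one column is changed. Together these facts give
$$\chi_C(\ell)\le\sum_{i\in C}L_i(\ell_i)\,\mathbf 1\big[\ell_j\ne x_j^*\text{ for some }j\in C\setminus\{i\}\big].\tag{3}$$

Let $x'$ differ from $x$ in at most $N'/(\bar dK)$ columns. For each variable $v$ of $\hat J$, independently, let $\ell_v$ be the column in $x'$ of a random clone of $v$. Each $\ell_v$ is changed with probability at most $1/(\bar dK)$.

Variables and constraints of $\hat J$ inherit $L$ and $\chi$ from $J$. A variable $(i,t)$ lies in exactly one copy of each constraint containing $i$. Hence $\Phi(x')-\Phi(x)$ is a positive multiple of
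$$\sum_{\hat C}\mathbb E\,\chi_{\hat C}(\ell_{\hat C})-\sum_v\mathbb E\,L_v(\ell_v).$$
By (3) and independence, the first sum is at most $\sum_v\mathbb E L_v(\ell_v)\cdot\bar dK/(\bar dK)$. So the difference is at most zero, and we may take $c=1/(\bar dKB)$. ∎

Theorems 1 and 2 show that the supremum, over all potentials, of the worst-case ratio at a local optimum is exactly $\alpha_{\rm LP}$. Theorem 2 also shows that a tabu search whose escape phase lasts at most $cn$ flips cannot improve the potential of $x$. It does not cover the tenure $n$ used in [21].

## 5 Worst-Case Analysis of Simulated Annealing

In this section $S$ is the gap curve of the basic SDP.

**Theorem 3.** *For every $\Gamma$, $B$ and $\epsilon>0$, there are a potential of constant width and constants $\tau,A>0$ with the following property. On any $B$-balanced instance $I$, run SA from any initial state, with any schedule that spends at least $An^2$ steps at temperatures in $[\tau/(2n),\tau/n]$. Then the expected value of the output is at least*
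$$S(\mathrm{sdp}(I)-\epsilon)-\epsilon\ \ge\ \alpha_{\rm SDP}\,\mathrm{sdp}(I)-2\epsilon.$$

By Section 2.3, the same guarantee holds for every weighted instance after cloning, still with $O(n^2)$ steps. One admissible schedule is a constant temperature. Another is geometric cooling at rate $\Theta(1/n)$ per sweep, which is the form used in [21]. The gap curve also gives robust guarantees. For instance, if a $1-\eta$ fraction of a 2-CNF formula can be satisfied, then by [7] SA satisfies a $1-O(\sqrt{\eta+\epsilon})$ fraction in expectation.

We first build a potential for which approximate first- and second-order optimality imply a good value. Theorem 2 shows that single flips cannot enforce the second-order condition. We then prove that annealing enforces it on average.

### 5.1 The Potential

The position of variable $i$ consists of $q$ vectors $u_{i,a}\in[-1,1]^r$. Let $G$ be the Gram matrix of all these vectors, and put
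$$F(u)=\sum_Cw_Cf_{P_C}(G_C),$$
with $f_P$ as in the next lemma. Matrix norms and inner products are Frobenius.

**Lemma 4.** *There are smooth concave functions $f_P$ on symmetric $kq\times kq$ matrices, with bounded first and second derivatives, such that:*

*(a) $f_P(M(\mu))\ge\mathbb E_\mu P-\epsilon$ for all distributions $\mu$;*

*(b) setting the vectors of one variable to zero decreases $f_P(G_C)$ by at most a constant independent of $r$;*

*(c) $F$ is $\epsilon$-sound for every $r$.*

*Proof.* For a small $\eta$, define the concave Lipschitz function
$$f_P^0(Y)=\max_\mu\big[\mathbb E_\mu P-\eta^{-2}\|Y-M(\mu)\|\big].$$
Let $f_P$ be a smoothing within $\epsilon/2$. Part (a) is immediate. Zeroing rows and columns of $Y$ increases $\|Y-M(\mu)\|$ by at most $\|M(\mu)\|\le K$, which gives (b).

For (c), fix an instance $J$ and positions $u$, and let $\mu_C$ attain $f^0_{P_C}(G_C)$. If $F^0(u)=\sum_C w_Cf^0_{P_C}(G_C)\le0$, the claim is trivial. Otherwise $\sum_Cw_C\|G_C-M(\mu_C)\|\le\eta^2$.

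Call $C$ *good* if $\|G_C-M(\mu_C)\|\le\eta$. The other constraints have total weight at most $\eta$. Move each of them to its own fresh variables, where $\mu_C$ is feasible by itself. The resulting instance $J'$ has $\mathrm{opt}(J')\le\mathrm{opt}(J)+\eta$. We show that $\mathrm{sdp}(J')\ge F^0(u)-O(\eta)$, with a constant depending only on $\Gamma$. This proves (c) for small $\eta$.

Consider only the good constraints and their variables. Let $p_i$ be the marginal of $i$ in one of its good constraints. Its marginal in any other is within $O(\eta)$ of $p_i$, because both are close to the diagonal of $G$. Define
$$c_{i,a}=u_{i,a}-p_i(a)\sum_bu_{i,b},\qquad X_{ia,jb}=p_i(a)p_j(b)+\langle c_{i,a},c_{j,b}\rangle.$$
Then $X\succeq0$. Since $\sum_ac_{i,a}=0$, each block $X_{ij}$ has row sums $p_i$ and column sums $p_j$. Expanding the inner products gives $X_C=M(\mu_C)+O(\eta)$ for good $C$.

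Let $Y$ be $X$ with each diagonal block replaced by $\mathrm{diag}(p_i)$. Then $Y-X$ is block diagonal, and its blocks have norm $O(\eta)$ and annihilate the all-ones vector. Let $Z$ be the moment matrix of a uniformly random assignment. It equals $q^{-2}$ times the all-ones matrix, plus diagonal blocks $\Pi/q$, where $\Pi$ projects orthogonally to the all-ones vector. Hence $(1-\eta')Y+\eta'Z\succeq0$ when $\eta'$ is a large enough constant multiple of $\eta$.

Extend $M$ linearly to signed measures. Then $Y_C$ is the image of
$$y\mapsto\prod_jp_j(y_j)+q^{2-k}\sum_{j<l}(Y_{jl}-p_jp_l^{\mathsf T})(y_j,y_l),$$
where $j,l$ range over the variables of $C$. So $Y_C-M(\mu_C)$ lies in the image of a fixed linear map and has norm $O(\eta)$. Thus $Y_C=M(\mu_C')$ for a signed measure $\mu'_C$ within $O(\eta)$ of $\mu_C$. Its total mass is the trace of a diagonal block, which is 1.

Enlarging the constant in $\eta'$ if necessary, $(1-\eta')\mu_C'+\eta'\cdot\text{uniform}$ is a probability distribution. These distributions are consistent with $(1-\eta')Y+\eta'Z$, and each loses only $O(\eta)$ in payoff against $\mu_C$. ∎

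We parametrize the coordinates by angles, $u_{i,a,s}=\sin\theta_{i,a,s}$ for $s\in[r]$, so that there is no boundary. A mild penalty keeps most angles near zero:
$$\Psi(\theta)=F(u)-r^{-1/2}\sum_id_it_i,\qquad t_i=\sum_{a,s}(1-\cos\theta_{i,a,s}).$$
This is a weighted sum of one fixed smooth function per constraint. Let $\Delta_i^\Psi$ be the largest increase of $\Psi$ obtainable by changing the angles of variable $i$ alone.

Let $X^*$ be an optimal SDP matrix, with zero rows for unused variables. Its entries lie in $[0,1]$ within each constraint, and in $[-1,1]$ everywhere. Write $\xi,\xi'$ for pairs $(i,a)$, and define the operator
$$\mathcal L=\frac1r\sum_{s=1}^r\sum_{\xi,\xi'}X^*_{\xi\xi'}\,\frac{\partial^2}{\partial\theta_{\xi,s}\,\partial\theta_{\xi',s}}.$$
It is used only in the analysis.

**Lemma 5.** *There are $r$ and $L$, depending only on $\Gamma$ and $\epsilon$, such that for every instance and every $\theta$,*
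$$\mathrm{sdp}(I)\le F(u)+\tfrac12\mathcal L\Psi+L\sum_i\Delta_i^\Psi+3\epsilon.$$

*Proof.* Let $\Lambda=\sum_Cw_C\nabla f_{P_C}(G_C)$, with each term padded by zeros. By Lemma 4(a) and concavity,
$$\mathrm{sdp}(I)-\epsilon\le F(u)+\langle\Lambda,X^*\rangle-\langle\Lambda,G\rangle.\tag{4}$$
We bound the two inner products. Constants in $O(\cdot)$ do not depend on $r$.

Resetting the angles of $i$ to zero and using Lemma 4(b) gives $\Delta_i^\Psi\ge r^{-1/2}d_it_i-O(d_i)$. Therefore
$$r^{-1/2}\sum_id_it_i\le\sum_i\Delta_i^\Psi+O(1).\tag{5}$$

Fix $C$ and $s$. Let $v=(u_{\xi,s})_{\xi\in C}$ and $t_{C,s}=\sum_{\xi\in C}(1-\cos\theta_{\xi,s})$. Coordinate $s$ contributes $vv^{\mathsf T}$ to $G_C$. By the chain rule, for $\xi,\xi'\in C$,
$$\frac{\partial^2f_{P_C}(G_C)}{\partial\theta_{\xi,s}\,\partial\theta_{\xi',s}}=2\cos\theta_{\xi,s}\cos\theta_{\xi',s}\,\nabla f_{P_C}(G_C)_{\xi\xi'}+O(|v|^2).$$
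Both $|v|^2$ and $1-\cos\theta_{\xi,s}\cos\theta_{\xi',s}$ lie in $[0,2t_{C,s}]$. The penalty adds $O(r^{-1/2})$ to this derivative. Since $\sum_{C,s}w_Ct_{C,s}=\sum_id_it_i$, summing and applying (5) gives
$$\langle\Lambda,X^*\rangle\le\tfrac12\mathcal L\Psi+O\Big(r^{-1/2}+r^{-1}\sum_id_it_i\Big)\le\tfrac12\mathcal L\Psi+O(r^{-1/2})\Big(1+\sum_i\Delta_i^\Psi\Big).$$
Fix $r$ so that the last coefficient is at most $\epsilon$.

Next replace the angles of $i$ by $\arcsin((1-\eta)u_i)$, coordinatewise. This does not increase $t_i$. By Taylor's theorem,
$$\Delta_i^\Psi\ge-\eta\langle\nabla_{u_i}F,u_i\rangle-L_1\eta^2d_i,$$
where $L_1$ depends on $r$. Since $G$ is quadratic in $u$, we have $\sum_i\langle\nabla_{u_i}F,u_i\rangle=2\langle\Lambda,G\rangle$. Hence
$$-\langle\Lambda,G\rangle\le\frac1{2\eta}\sum_i\Delta_i^\Psi+\frac{L_1K\eta}2.$$
Choose $\eta$ so that the last term is at most $\epsilon$, and substitute both bounds into (4). ∎

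We now restrict the angles to multiples of $\omega=2\pi/q^b$. Each angle is stored in $b$ rows by a cyclic Gray code, a bijection with $[q]^b$ under which adding $\omega$ modulo $2\pi$ always changes exactly one entry. Take $H$ from Lemma 1, and let $\Phi$ be given by (1). The width is $R=qrb+|H|$.

For fixed output rows, $\Phi$ extends to a smooth function of $\theta$, so $\mathcal L\Phi$ is defined. Choose $\gamma$ so that, in each table, the second term of (1) and its first two partial derivatives in $\theta$ are bounded by $\epsilon_1=\epsilon/((Kq)^2+2KL)$. Then
$$|\mathcal L\Phi-\mathcal L\Psi|\le\epsilon,\qquad \Delta_i^\Psi\le\Delta_i(x)+d_i(2\epsilon_1+O(\omega)),$$
where the $O(\omega)$ term comes from rounding new angles to the grid. By Lemma 5, every state satisfies
$$\mathrm{sdp}(I)\le F(u)+\tfrac12\mathcal L\Phi+L\sum_i\Delta_i(x)+5\epsilon+O(\omega).\tag{6}$$

Here and in Sections 5.2 and 5.3, constants in $O(\cdot)$ may depend on $\Gamma,B,\epsilon$. They do not depend on $n$, $b$, $\tau$, or the parameter $\kappa$ introduced next.

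### 5.2 What Annealing Guarantees

Consider a step whose temperature $T$ lies in $[\tau/(2n),\tau/n]$. Let $\nu$ be the law of the state just before it. Put $U=\Phi/T$ and $\psi=\sqrt\nu$, a unit vector in the Euclidean space of functions on states. For a permutation $\sigma$ of the states, define
$$(a_\sigma\psi)(x)=\psi(\sigma x)-e^{(U(\sigma x)-U(x))/2}\,\psi(x).$$
This vanishes if $\nu$ is the Gibbs distribution $\pi\propto e^U$. Let $\|\varphi\|$ be the largest absolute table entry. By balance, changing one column changes $U$ by at most $W=4B\|\varphi\|/\tau$.

**Lemma 6.** *For every $b$, $\tau$ and $\kappa>0$, there is $A$ such that, under the hypotheses of Theorem 3, some step in the temperature window satisfies*
$$\sum_{\text{swaps }\sigma}\|a_\sigma\psi\|^2\le\kappa.\tag{7}$$

*Proof.* Let $\nu_t$ be the law before step $t$, and let $\pi_t$ be the Gibbs distribution at temperature $T_t$. Put
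$$\mathcal F_t=\mathbb E_{\nu_t}\Phi-T_t\,\mathrm{KL}(\nu_t\|\text{uniform}).$$
This differs from $-T_t\,\mathrm{KL}(\nu_t\|\pi_t)$ by a quantity independent of $\nu_t$. So step $t$ raises it by $T_te_t$, where
$$e_t=\mathrm{KL}(\nu_t\|\pi_t)-\mathrm{KL}(\nu_{t+1}\|\pi_t).$$
Lowering the temperature cannot decrease it. Within the window, it lies between $-\|\varphi\|-\tau R\ln q$ and $\|\varphi\|$. Thus the $e_t$ in the window sum to at most $C_1n$, where $C_1$ is independent of $n$ and $A$. Some step therefore has $e_t\le C_1/(An)$.

At this step, let $\nu^\sigma$ be the law that results if swap $\sigma$ is picked. On each set $\{x,\sigma x\}$, it has the same mass as $\nu$ and is proportional to $\pi$. Consequently $a_\sigma\sqrt{\nu^\sigma}=0$, and
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu^\sigma\|\pi)=\mathrm{KL}(\nu\|\nu^\sigma)\ge\|\psi-\sqrt{\nu^\sigma}\|^2\ge\frac{\|a_\sigma\psi\|^2}{(1+e^{W/2})^2}.$$
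By convexity of KL, $e_t$ is at least the average of the left side over the $nR\binom q2$ swaps. The sum in (7) is therefore at most $(1+e^{W/2})^2R\binom q2C_1/A$. ∎

Fix a step satisfying (7). Expectations below are with respect to $\nu$.

**Lemma 7.** *If $Re^{W/2}\sqrt\kappa\le1$, then $\mathbb E\sum_i\Delta_i(x)\le\tau(2R\ln q+\ln4)$.*

*Proof.* Fix $i$, and let $\varrho$ be a product of at most one swap for each entry of column $i$. There are at most $q^{2R}$ such products, and from any state they realize every change of that column.

Write $x^0=x,\dots,x^m=\varrho x$ for the intermediate states, with $x^j=\sigma_jx^{j-1}$. Telescoping gives
$$(a_\varrho\psi)(x)=\sum_je^{(U(x^m)-U(x^j))/2}(a_{\sigma_j}\psi)(x^{j-1}).$$
Hence $\|a_\varrho\psi\|\le Re^{W/2}\sqrt\kappa\le1$, and
$$\mathbb E\,e^{U(\varrho x)-U(x)}=\|\psi\circ\varrho-a_\varrho\psi\|^2\le4.$$
It follows that $\mathbb E\,e^{\Delta_i/T}\le4q^{2R}$. Apply Jensen's inequality, sum over $i$, and use $nT\le\tau$. ∎

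For a smooth density proportional to $e^U$ on a torus, integration by parts gives the Fisher information identity $\mathbb E\nabla^2U=-\mathbb E\,\nabla U\nabla U^{\mathsf T}\preceq0$. The next lemma is a discrete substitute. It needs only (7), and $\nu$ may be far from the Gibbs distribution.

**Lemma 8.** *If $\omega\le\tau\le1$, then $\mathbb E\,\mathcal L\Phi\le O(\omega/\tau+\sqrt\kappa+\kappa/\omega^2)$.*

*Proof.* Index the $qrn$ angles by $j,l$. Then $\mathcal L=\sum_{j,l}V_{jl}\partial_j\partial_l$, where $V=(X^*\otimes I_r)/r$ is positive semidefinite and $|V_{jl}|\le1$.

Let $E_j$ be the operator on functions that shifts angle $j$ by $\omega$. These operators are orthogonal and commute. Put
$$D_j=E_j-1,\qquad m_j=e^{D_jU/2},\qquad a_j=E_j-m_j,$$
where $m_j$ acts by multiplication. At each state, the shift of angle $j$ agrees with a swap among the entries that store $j$. So (7) implies $\sum_j\|a_j\psi\|^2\le\kappa$.

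The adjoint of $a_j$ is $a_j^*=E_j^{-1}-m_j$. Expanding the two inner products gives the exact identity
$$\langle a_j\psi,a_l\psi\rangle-\langle a_j^*\psi,a_l^*\psi\rangle=\langle\psi\cdot E_j\psi,\ D_jm_l\rangle+\langle\psi\cdot E_l\psi,\ D_lm_j\rangle.$$
Indeed, the terms with two shifts cancel, and so do those with two multipliers. For the others, use $\langle E_j^{-1}\psi,m_l\psi\rangle=\langle\psi\cdot E_j\psi,E_jm_l\rangle$.

Multiply by $V_{jl}$ and sum. Since $V\succeq0$, the sum $\sum V_{jl}\langle a_j^*\psi,a_l^*\psi\rangle$ is nonnegative. Therefore
$$2\sum_{j,l}V_{jl}\langle\psi\cdot E_j\psi,\ D_jm_l\rangle\le\Big(\sum_j\|a_j\psi\|\Big)^2\le qrn\kappa.\tag{8}$$

It remains to compare the left side with $\mathbb E\,\mathcal L\Phi$. Let $w_{jl}$ be the total weight of the constraints that depend on both angles. Then $w_{jl}\le B/n$ and $\sum_{j,l}w_{jl}\le(Kqr)^2$. Smoothness of the tables gives
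$$\partial_j\partial_l\Phi=O(w_{jl}),\qquad D_jD_l\Phi=\omega^2\big(\partial_j\partial_l\Phi+O(\omega w_{jl})\big).$$
By balance, $D_lU=O(\omega/\tau)$ and $D_jD_lU=O(\omega^2/\tau)$. Thus
$$D_jm_l=m_l\big(e^{D_jD_lU/2}-1\big)=\frac{\omega^2}{2T}\big(\partial_j\partial_l\Phi+O(w_{jl}\,\omega/\tau)\big).$$
Moreover, $\|\psi\cdot E_j\psi\|_1\le1$, and
$$\|\psi\cdot E_j\psi-\nu\|_1\le\|E_j\psi-\psi\|\le\|a_j\psi\|+\|m_j-1\|_\infty\le\sqrt\kappa+O(\omega/\tau).$$
So the left side of (8) equals $\frac{\omega^2}T\big(\mathbb E\,\mathcal L\Phi+O(\omega/\tau+\sqrt\kappa)\big)$. The lemma follows because $nT\le1$. ∎

### 5.3 Proof of Theorem 3

The quantities $r,L,H,\gamma$ have been fixed. For small $\tau$, choose $b$ so that $\tau^2/q<\omega\le\tau^2$. Then $R=O(\log(1/\tau))$, so $\tau R\to0$ as $\tau\to0$. Fix $\tau$ so that
$$(L+\gamma^{-1})\,\tau\,(2R\ln q+\ln4)\le\epsilon,$$
and so that the terms $O(\omega)$ in (6) and $O(\omega/\tau)$ in Lemma 8 total at most $\epsilon$. Next fix $\kappa$ so that Lemma 7 applies and the remaining terms of Lemma 8 total at most $\epsilon$. Finally take $A$ from Lemma 6.

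At the step given by Lemma 6, taking expectations in (6) yields $\mathbb EF(u)\ge\mathrm{sdp}(I)-8\epsilon$. By (2), Lemma 7 and convexity of $S$,
$$\mathbb E\,\mathrm{val}(x)\ge S(\mathbb EF(u)-2\epsilon)-3\epsilon\ge S(\mathrm{sdp}(I)-10\epsilon)-3\epsilon.$$
The output is at least as good as the best row at this step. Rescaling $\epsilon$ completes the proof. ∎

### 5.4 The Cost in Steps

Theorem 1 uses $O(n)$ flips, while Theorem 3 uses $O(n^2)$ steps. For annealing, some increase beyond linear is unavoidable.

**Theorem 4.** *For every $\Gamma$ and $\epsilon>0$, there are constants $c,B>0$ and arbitrarily large unweighted $B$-balanced instances with the following property. For any potential of constant width and any schedule, start SA from a uniformly random state. With probability $1-o(1)$, it sees no assignment of value above $(\alpha_{\rm LP}+\epsilon)\,\mathrm{opt}$ in its first $cn\ln n$ steps.*

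*Proof.* Take $\hat J$ from Lemma 3, with $N\to\infty$. It is $B$-balanced for a constant $B$. Compare it with the cover $J^\circ$ consisting of $Q$ disjoint copies of $J$. The two covers have the same number $n$ of variables and the same constraint weights, but every assignment of $J^\circ$ has value at most $s=\mathrm{opt}(J)$.

Call two variables adjacent if they share a constraint. Let $\rho=\lfloor c_1\ln n\rfloor$ for a small constant $c_1$. Consider the event that some walk of $\rho$ successively adjacent variables is picked, in order, at some $\rho$ of the first $t\le cn\ln n$ steps. In either cover, its probability is at most
$$n(\bar dK)^\rho\binom t\rho n^{-\rho}\le\frac1n,$$
provided that $c$ is small enough in terms of $c_1$.

Trace the dependence of a column backwards in time. The trace moves from a variable to a neighbor only at a step where that variable is picked. So outside the event above, the column is determined by the initial columns and random choices within distance $\rho$, through a function that depends only on the isomorphism type of that ball.

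Choose $p=\lceil\sqrt{\ln n}\,\rceil$ constraints of $J$ independently and uniformly. For small $c_1$, their neighborhoods of radius $\rho+1$ are trees, and these are pairwise disjoint except with probability $O(p^2n^{-1/2})$. Disjoint trees lift isomorphically to either cover. Hence, at a given step and in a given row, the payoffs of copies of these constraints have the same joint law in both covers, up to $O(1/n)$ in total variation.

The $p$th moment of the value $Y$ of that row is the expected product of the payoffs of $p$ random constraints. So on $\hat J$,
$$\mathbb E\,Y^p\le s^p+O(p^2n^{-1/2}).$$
Since $s\le1$, Markov's inequality gives
$$\Pr[Y>s+\epsilon]\le(1+\epsilon)^{-p}+\epsilon^{-p}O(p^2n^{-1/2})=o(1/\ln n).$$
One step changes $Y$ by at most $B/n$. A union bound over the rows, and over checkpoints $\lfloor\epsilon n/B\rfloor$ steps apart, shows that all values seen are at most $s+2\epsilon$ with probability $1-o(1)$. Apply part 3 of Lemma 3 and rescale $\epsilon$. ∎

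The proof uses only that each step updates a uniformly random variable by looking at its constraints. It therefore also covers the first $cn\ln n$ steps of hill climbing in random order from a random initial state.

## 6 Future work

The number of annealing steps needed to reach the SDP gap lies between $n\log n$ and $n^2$, and we do not know where. Tabu search with full tenure is not covered by Theorem 2. Is there a potential with which this deterministic method passes the LP gap? The same question is open for best-flip hill climbing from a random state, run to termination. Is cloning necessary, or can a potential of constant width handle very unequal degrees? Finally, our widths are far too large for experiments. It would be useful to find the smallest width at which annealing reaches, say, $0.9$ for MAX-2-SAT, and to test that potential against the methods of [21].

## References

1. P. Alimonti. New local search approximation techniques for maximum generalized satisfiability problems. *Inf. Process. Lett.*, 57, 1996.
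2. D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
3. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.
4. C. Baldassi, C. Borgs, J. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti, and R. Zecchina. Unreasonable effectiveness of learning neural networks. *PNAS*, 113, 2016.
5. J. Brakensiek, N. Huang, and U. Zwick. Tight approximability of MAX 2-SAT and relatives, under UGC. *SODA*, 2024.
6. S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95, 2003.
7. M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Trans. Algorithms*, 5, 2009.
8. Z. Chen, D. Mikulincer, D. Reichman, and A. Wein. Time lower bounds for the Metropolis process and simulated annealing. *APPROX/RANDOM*, 2025.
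9. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43, 2014.
10. M. Goemans and D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 7, 1994.
11. M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42, 1995.
12. J. Håstad. Some optimal inapproximability results. *J. ACM*, 48, 2001.
13. H. Karloff and U. Zwick. A 7/8-approximation algorithm for MAX 3SAT? *FOCS*, 1997. Analysis completed in U. Zwick, Computer assisted proof of optimal approximability results, *SODA*, 2002.
14. S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 28, 1999.
15. M. Lewin, D. Livnat, and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *IPCO*, 2002.
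16. M. Li and M. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli*, 29, 2023.
17. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.
18. M. Mastrolilli and L. Gambardella. MAX-2-SAT: how good is tabu search in the worst-case? *AAAI*, 2004.
19. S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
20. OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, 2026.
21. D. Pankratov and A. Borodin. On the relative merits of simple local search methods for the MAX-SAT problem. *SAT*, 2010.
22. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
23. P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.
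24. D. Steurer. Fast SDP algorithms for constraint satisfaction problems. *SODA*, 2010.
25. Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.
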